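# Finite Subsystems, Linear Regularity and the SECQ for Infinite Systems of Closed Convex Sets in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $D$ be a nonempty closed convex set in a real Banach space. We study the families of closed convex sets that have a common point, have $D$ as a member, and depend lower semicontinuously on an index in a compact metric space. We prove that uniform linear regularity of the finite subfamilies always passes to the whole family if and only if $D$ contains no $\ell_1$-sequence. The same condition is necessary and sufficient for linear regularity always to imply the SECQ up to norm closure. The closure can always be omitted exactly when $D$ is finite dimensional. We also characterize the sets $D$ for which the passage from finite subfamilies needs no semicontinuity, and those for which subfamilies of bounded size suffice. In a Hilbert space, any family of closed convex sets with a common point is linearly regular once its subfamilies of at most $m$ sets are so with a common constant less than $\sqrt m$. We find the best estimate for its constant and, in infinite dimension, all possible sequences of constants of subfamilies.

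**Key words:** System of closed convex sets, linear regularity, sum of epigraphs constraint qualification, $\ell_1$-sequence, Helly-type theorem.

**AMS Subject Classifications.** Primary, 90C34; 90C25. Secondary, 46B20; 52A35.

## 1 Introduction

Only finitely many constraints of an infinite system can be examined at a time. It is therefore useful to know which properties of the system can be read from its finite subsystems. We study this for a *CCS-system* in a real Banach space $X$, that is, a family $\{C_i: i\in I\}$ of closed convex sets with nonempty intersection $C$. Write $d_A$ and $\sigma_A$ for the distance function and the support function of a set $A$. The system is *linearly regular* if, for some $b\ge1$,

$$d_C(x)\le b\,\sup_{i\in I}d_{C_i}(x)\quad\text{for all }x\in X. \tag{1.1}$$

Let $\gamma\in[1,\infty]$ be the infimum of these $b$. Let $\gamma_m$ be the supremum of the corresponding constants of the subsystems with at most $m$ members.

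For finite $I$, linear regularity is a basic tool in the analysis of projection algorithms [3], and its dual descriptions are well understood [4, 14]. Infinite systems were studied by Li, Ng and Pong [13], and later by Wei and He [18]. The paper [13] introduced the *SECQ* (sum of epigraphs constraint qualification),

$$\operatorname{epi}\sigma_C=\sum_{i\in I}\operatorname{epi}\sigma_{C_i}, \tag{1.2}$$

where the right-hand side consists of finite sums. Call a system *lower semicontinuous* (lsc) if $I$ is a compact metric space and $i\mapsto C_i$ is lower semicontinuous. Say that it has *base-set* $D$ if $D$ is one of its members. The following is part of [13, Theorem 4.4].

**Theorem 1.1** (Li, Ng and Pong). *A linearly regular lsc CCS-system satisfies the SECQ if it is finite or has a finite dimensional base-set.*

For a finite dimensional base-set $D$, section 5 of [13] also derives the SECQ from conditions on subsystems whose size is governed by $\dim D$. This suggests a question which, to our knowledge, has not been asked. *Which property of the base-set really allows the passage from finite subsystems to linear regularity, and from linear regularity to the SECQ?* Sections 3 and 4 give the following answer.

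**Theorem 1.2.** *Let $D$ be a nonempty closed convex subset of a real Banach space, and let $Z$ be the closed linear hull of $D-D$. All systems below are CCS-systems with base-set $D$.*

**(i)** *Every lsc system with $\sup_m\gamma_m<\infty$ is linearly regular if and only if $D$ contains no $\ell_1$-sequence.*

**(ii)** *Every system with $\sup_m\gamma_m<\infty$, lsc or not, is linearly regular if and only if the bounded closed convex subsets of $D$ are weakly compact.*

**(iii)** *The space $Z$ has nontrivial type if and only if, for each $b\ge1$, there is $m$ such that every lsc system with $\gamma_m\le b$ is linearly regular.*

**(iv)** *Every linearly regular lsc system satisfies (1.2) with the sum replaced by its norm closure if and only if $D$ contains no $\ell_1$-sequence.*

**(v)** *Every linearly regular lsc system satisfies the SECQ if and only if $\dim Z<\infty$.*

Thus finite subsystems determine the linear regularity of lsc systems in $c_0$, although the unit ball is not weakly compact. They do not determine it in $C[0,1]$.

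In section 5 we treat Hilbert spaces, with no continuity assumption. There we prove the sharp estimate

$$\gamma^{-2}\ge\frac m{m-1}\Big(\gamma_m^{-2}-\frac1m\Big)\qquad(m\ge2), \tag{1.3}$$

together with a refinement that accounts for $|I|$ and $\dim X$. In an infinite dimensional Hilbert space we show that the sequence $(\gamma_m)_{m\ge2}$ is subject to exactly two restrictions: it is nondecreasing, and $\frac m{m-1}(1-\gamma_m^{-2})$ is nonincreasing.

The closest earlier results outside [13] are the approximate Helly theorems of Adiprasito, Bárány, Mustafa and Terpai [1] in Euclidean spaces and of Ivanov [10] in spaces of nontrivial type. They concern finite families and produce a point near all the sets. We use the theorem of [10] for the sufficiency in (iii). For finite families, iterating [1, Theorem 5.1] would give the sufficiency of the thresholds in section 5; our argument also gives the best constant. Criteria by pairwise angles are known for subspaces [8, 11], and (1.3) has the form of Knabe's finite-size bound for spectral gaps of spin chains [12]. Our passage to infinite families without weak compactness uses the independent-sequence argument of Rosenthal [16], Haydon [9] and Bourgain, Fremlin and Talagrand [5]. The sufficiency in (ii) is routine, and that in (v) is Theorem 1.1.

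## 2 Notations and preliminary results

Throughout, $X$ is a real Banach space, and $\mathbf B$, $\mathbf B^*$ are the closed unit balls of $X$, $X^*$. The set $D\subseteq X$ is nonempty, closed and convex, and $Z$ is the closed linear hull of $D-D$. For a nonempty closed convex set $A$ we use the formula

$$d_A(x)=\max\{\langle u,x\rangle-\sigma_A(u):u\in\mathbf B^*\}. \tag{2.1}$$

Lower semicontinuity of $i\mapsto C_i$ means that $d_{C_i}(x)\to0$ whenever $i\to i_0$ and $x\in C_{i_0}$.

A CCS-system is *boundedly linearly regular* if (1.1) holds on each bounded set, with $b$ depending on the set. It has the *strong CHIP* if the normal cones satisfy $N_C(x)=\sum_{i\in I}N_{C_i}(x)$ for all $x\in C$. The SECQ implies the strong CHIP [13, Theorem 3.1]. All these properties are invariant under translations.

For $\emptyset\ne J\subseteq I$, put $C_J=\bigcap_{j\in J}C_j$ and $\varphi_J=\sup_{j\in J}d_{C_j}$, and write $\varphi=\varphi_I$. These functions are finite and $1$-Lipschitz. Define

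$$\gamma(J)=\inf\{b\ge1:d_{C_J}\le b\varphi_J\},\qquad \beta(J)=\inf\{b\ge1:d_{C_J}\le b\varphi\},$$

with $\inf\emptyset=\infty$. Then $\gamma=\gamma(I)$ and $\gamma_m=\sup_{|J|\le m}\gamma(J)$. Put $\beta_m=\sup_{|J|\le m}\beta(J)$. Clearly

$$\beta_m\le\min\{\gamma_m,\gamma\}. \tag{2.2}$$

So a bound on $\beta_m$ is a weaker assumption than the same bound on $\gamma_m$, and boundedness of $(\beta_m)$ is necessary for linear regularity.

An *$\ell_1$-sequence* is a sequence equivalent to the unit vector basis of $\ell_1$. We need four known results.

**(F1)** (Rosenthal [16].) A set contains no $\ell_1$-sequence if and only if each of its bounded sequences has a weakly Cauchy subsequence. In particular, this property is invariant under translations.

**(F2)** (Šmulian; see [7, V.6.2].) A bounded closed convex set that is not weakly compact contains a decreasing sequence of nonempty closed convex sets with empty intersection.

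**(F3)** (See [6, Chapter 13].) A Banach space fails to have nontrivial (Rademacher) type if and only if it contains $(1+\varepsilon)$-isomorphic copies of $\ell_1^n$ for all $n$ and all $\varepsilon>0$. A Banach space has nontrivial type if and only if its dual does.

**(F4)** (Ivanov [10].) If $Z^*$ has nontrivial type, there are numbers $r_k\to0$ with the following property. Suppose that a finite family of convex subsets of the unit ball of $Z$ is given, and any $k$ or fewer of them have a common point. Then some point of $Z$ is at distance at most $r_k$ from each of them.

**Lemma 2.1.** *Let $b>0$ and $0\le q<1$. Suppose that for each $x\notin C$ there is $y$ with $\|y-x\|\le b\varphi(x)$ and $\varphi(y)\le q\varphi(x)$. Then $d_C\le\frac b{1-q}\varphi$.*

*Proof.* For $x\in C$ we may take $y=x$. Iterating from $x_0=x$ gives $\varphi(x_k)\le q^k\varphi(x)$ and $\|x_{k+1}-x_k\|\le bq^k\varphi(x)$. The limit of $(x_k)$ lies in $C$, within $b\varphi(x)/(1-q)$ of $x$. □

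**Lemma 2.2.** *Suppose that $0\in C$, and let $e\in X$ and $e^*\in X^*$ satisfy $\langle e^*,e\rangle=1$. If $e^*$ vanishes on $C$ and $\varphi(se)=o(s)$ as $s\downarrow0$, then the system is not boundedly linearly regular and does not have the strong CHIP.*

*Proof.* The first assertion follows from $d_C(se)\ge s/\|e^*\|$. If $y^*\in N_{C_i}(0)$, then $s\langle y^*,e\rangle\le\|y^*\|d_{C_i}(se)=o(s)$, so $\langle y^*,e\rangle\le0$. Hence $e^*\in N_C(0)$ is not a sum of such functionals. □

The next lemma is the source of most of our examples. Part (a) is Robinson's argument [15].

**Lemma 2.3.** *Let $K$ be a closed convex set of diameter at most $\Delta<\infty$. Let $F_t:K\to\mathbb R$ $(t\in T)$ be convex and $L$-Lipschitz, and suppose that the sets $C_t=\{x\in K:F_t(x)\le0\}$ have a common point.*

**(a)** *Let $\emptyset\ne J\subseteq T$, $v\in K$ and $a>0$ satisfy $F_t(v)\le-a$ for all $t\in J$. Then $\gamma(J)\le1+2L\Delta/a$, and*

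$$d_{C_J}(y)\le\frac\Delta a\sup_{t\in J}\max\{F_t(y),0\}\quad\text{for each }y\in K. \tag{2.3}$$

**(b)** *Suppose that $T$ is a compact metric space, $t\mapsto F_t(x)$ is continuous for each $x\in K$, and each $F_t$ takes a negative value. Then the system is lsc.*

*Proof.* (a) Let $c$ be the supremum in (2.3). By convexity $(ay+cv)/(a+c)\in C_J$, which gives (2.3). Now let $x\in X$ and $s>\varphi_J(x)$. Choose $y\in K$ with $\|x-y\|<s$. Then $F_t(y)\le Ld_{C_t}(y)\le2Ls$ for $t\in J$, so $d_{C_J}(x)\le s+2Ls\Delta/a$.

(b) Let $x\in C_{t_0}$ and $F_{t_0}(v)<0$. For $0<\varepsilon<1$, the function $F_{t_0}$ is negative at $(1-\varepsilon)x+\varepsilon v$. Hence this point lies in $C_t$ for all $t$ near $t_0$. □

**Remark 2.1.** If all members of a system lie in $D$, we may adjoin $D$ with an isolated index. This preserves lower semicontinuity and changes none of $C$, $\varphi$, $\gamma$, $\gamma_m$. We do so in all examples of sections 3 and 4.

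## 3 Finite subsystems and linear regularity

We begin with a substitute for weak compactness. The second half of its proof follows the method of [5, 9].

**Proposition 3.1.** *Let $\{C_i:i\in I\}$ be an lsc CCS-system, and let $K$ be a nonempty bounded convex set containing no $\ell_1$-sequence. Then*

$$\inf_K\varphi=\sup\Big\{\inf_K\varphi_J:\ \emptyset\ne J\subseteq I\text{ finite}\Big\}. \tag{3.1}$$

*Proof.* We may assume that $0\in C$ and $K\subseteq M\mathbf B$. Let

$$S=\{(u,\alpha)\in\mathbf B^*\times[0,M]:\ \sigma_{C_i}(u)\le\alpha\text{ for some }i\in I\}.$$

This set is $w^*$-compact (cf. [13, Lemma 4.3]). Indeed, let a net $(u_k,\alpha_k)$ in $S$, with indices $i_k$, converge to $(u,\alpha)$. We may assume that $i_k\to i$. For $x\in C_i$ we have $\langle u_k,x\rangle-\alpha_k\le d_{C_{i_k}}(x)\to0$, so $\sigma_{C_i}(u)\le\alpha$.

For $y\in K$, define a continuous function on $S$ by $h_y(u,\alpha)=\langle u,y\rangle-\alpha$. A maximizer $u$ in (2.1) for $d_{C_i}(y)$ satisfies $0\le\sigma_{C_i}(u)\le\langle u,y\rangle\le M$. Therefore $\max_Sh_y=\varphi(y)$.

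Let $\delta=\inf_K\varphi$, and suppose that (3.1) fails. Choose $a<b<\delta$ with $a$ greater than the right-hand side of (3.1). In the space $C(S)$, the convex set $\{h_y:y\in K\}$ misses the open convex set $\{h:\max h<\delta\}$. The latter is stable under subtraction of nonnegative functions. Hence separation yields a Radon probability measure $\mu$ on $S$ with

$$\int h_y\,d\mu\ge\delta\quad\text{for each }y\in K.$$

For each finite $J$ choose $y_J\in K$ with $\varphi_J(y_J)<a$. The net $(h_{y_J})$, directed by inclusion, is bounded in $L^2(\mu)$. A subnet converges weakly to a Borel function $g$ with $\int g\,d\mu\ge\delta$. Take a compact subset of $\{g>b\}$ of positive measure, and let $S_0$ be the support of the restriction of $\mu$ to it. Every nonempty relatively open subset $V$ of $S_0$ has positive measure, so $\int_Vg\,d\mu>b\mu(V)$.

We claim that, given nonempty relatively open sets $V_1,\dots,V_p\subseteq S_0$, there is $y\in K$ such that $h_y$ takes a value less than $a$ and a value greater than $b$ on each $V_l$. To see this, pick $s_l\in V_l$ and $i_l\in I$ with $s_l\in\operatorname{epi}\sigma_{C_{i_l}}$. Far enough along the subnet, $J$ contains $i_1,\dots,i_p$ and $\int_{V_l}h_{y_J}\,d\mu>b\mu(V_l)$ for all $l$. Since $h_{y_J}(s_l)\le\varphi_J(y_J)<a$, the point $y_J$ proves the claim.

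Applying the claim repeatedly, we obtain $y_1,y_2,\ldots\in K$ such that, for all $n$ and all $A\subseteq\{1,\dots,n\}$, the relatively open set

$$\{s\in S_0:\ h_{y_k}(s)>b\text{ for }k\in A,\ \ h_{y_k}(s)<a\text{ for }k\in\{1,\dots,n\}\setminus A\}$$

is nonempty. By compactness, for each $A\subseteq\mathbb N$ there is $(u,\alpha)\in S_0$ with $\langle u,y_k\rangle\ge\alpha+b$ for $k\in A$ and $\langle u,y_k\rangle\le\alpha+a$ for $k\notin A$. Given a subsequence of $(y_k)$, take for $A$ every second one of its indices. This shows that the subsequence is not weakly Cauchy, contrary to (F1). □

We next describe the construction used for the converses. Let $T$ be either a set of $2m$ points or the Cantor set $\{0,1\}^{\mathbb N}$, with the uniform probability measure $\nu$. List as $f_1,f_2,\dots$ the continuous functions $T\to\{-1,1\}$ of mean zero; there are finitely or countably many. Call $J\subseteq T$ *small* if some $f_n$ equals $-1$ on $J$. In the first case all sets of at most $m$ points are small. In the second case all finite sets are small, since each lies in a clopen set of measure $1/2$.

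Suppose that $0\in D$. Suppose also that $D$ contains a vector $e_0$, and a vector $e_n$ for each $f_n$, such that for some $\rho>0$ and $\lambda\ge1$

$$\frac\rho\lambda\sum_{n\ge0}|x_n|\le\Big\|\sum_{n\ge0}x_ne_n\Big\|\le\rho\sum_{n\ge0}|x_n| \tag{3.2}$$

for all summable $(x_n)$. Put

$$K=\Big\{\sum_{n\ge0}x_ne_n:\ x_n\ge0,\ \sum_{n\ge0}x_n\le1\Big\},\qquad p_t(x)=\sum_{n\ge1}x_nf_n(t). \tag{3.3}$$

Then $K$ is a closed convex subset of $D$ of diameter at most $2\rho$. For $x\in K$, the function $t\mapsto p_t(x)$ is continuous and has mean zero. Let $e^*\in X^*$ extend the coordinate functional $x\mapsto x_0$.

**Lemma 3.1.** *The sets $C_t=\{x\in K:p_t(x)+\frac12x_0^2\le0\}$, $t\in T$, form an lsc CCS-system, and $\gamma(J)\le1+4\lambda$ for every nonempty small $J$. With $D$ adjoined, this system is not boundedly linearly regular and does not have the strong CHIP.*

*Proof.* The functions $F_t(x)=p_t(x)+\frac12x_0^2$ are convex and $(\lambda/\rho)$-Lipschitz on $K$, and they vanish at $0$. If $f_n=-1$ on $J$, then $F_t(e_n)=-1$ for $t\in J$. So Lemma 2.3 gives the first assertion.

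If $x\in C$, integrating $F_t(x)\le0$ with respect to $\nu$ gives $x_0=0$. Thus $e^*$ vanishes on $C$. By (2.3) applied to singletons, $\varphi(se_0)\le\rho s^2$ for $0\le s\le1$. Now apply Lemma 2.2. □

**Theorem 3.1.** *The following statements are equivalent.*

**(i)** *$D$ contains no $\ell_1$-sequence.*

**(ii)** *Every lsc CCS-system with base-set $D$ satisfies $\gamma=\sup_m\beta_m$.*

**(iii)** *Every lsc CCS-system with base-set $D$ and $\sup_m\gamma_m<\infty$ is linearly regular.*

**(iv)** *Every lsc CCS-system with base-set $D$ and $\sup_m\gamma_m<\infty$ is boundedly linearly regular.*

*Proof.* (i)⇒(ii). By (2.2), it suffices to show that $\gamma\le b$ whenever $b>\sup_m\beta_m$. Let $x\notin C$ and put

$$K_x=D\cap(x+b\varphi(x)\mathbf B). \tag{3.4}$$

For finite $J$ we have $d_{D\cap C_J}(x)<b\varphi(x)$, so $K_x$ meets $C_J$. Proposition 3.1 gives $\inf_{K_x}\varphi=0$. Hence Lemma 2.1 applies with every $q\in(0,1)$, and $\gamma\le b$.

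The implication (ii)⇒(iii) follows from (2.2), and (iii)⇒(iv) is trivial.

(iv)⇒(i). We may assume that $0\in D$. An $\ell_1$-sequence in $D$ satisfies (3.2) for some $\rho$ and $\lambda$. Lemma 3.1, with $T$ the Cantor set, then contradicts (iv). □

**Remark 3.1.** Statement (ii) does not come from a pointwise identity $d_C=\sup_Jd_{C_J}$ over finite $J$. That identity can fail under (i). In $D=X=c_0$, with coordinates $x_0,x_1,\dots$, the hyperplanes

$$C_k=\{x:x_0=2^{-k}(x_k-x_1)\}\quad(k\ge2),\qquad C_\infty=\{x:x_0=0\}$$

form an lsc system with $C=\{0\}$. The point $(0,1,0,0,\dots)$ has distance $1$ from $C$, but distance at most $1/2$ from every finite intersection.

Without semicontinuity, the class of admissible base-sets is smaller.

**Theorem 3.2.** *The following statements are equivalent.*

**(i)** *The bounded closed convex subsets of $D$ are weakly compact.*

**(ii)** *Every CCS-system with base-set $D$ satisfies $\gamma=\sup_m\beta_m$.*

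**(iii)** *Every CCS-system with base-set $D$ and $\sup_m\gamma_m<\infty$ is linearly regular.*

*Proof.* Assume (i), and let $b>\sup_m\beta_m$. The set (3.4) is weakly compact and meets each finite intersection. So it meets $C$, which gives (ii). Also (ii) implies (iii) by (2.2).

Suppose that (i) fails. We may assume that $0\in D$, and we choose $e\in D\setminus\{0\}$. By (F2), there are nonempty bounded closed convex sets $D\supseteq D_1\supseteq D_2\supseteq\cdots$ with empty intersection. Let $C_n$ be the closure of the convex set

$$\{se+tz:\ s\ge0,\ s^2\le t\le1-s,\ z\in D_n\}.$$

These sets contain $0$, lie in $D$ and decrease. Hence $\gamma_m=1$ for all $m$.

A point $y\in C$ is a limit of points $s_ne+t_nz_n$ of the above form with $z_n\in D_n$. Along a subsequence, $(s_n,t_n)\to(s,t)$. If $t>0$, then the corresponding $z_n$ converge to a point of $\bigcap_nD_n$, which is impossible. So $t=s=0$, and $C=\{0\}$. Finally, $\varphi(se)\le s^2\sup_{z\in D_1}\|z\|$ for $0\le s\le\frac12$. By Lemma 2.2, (iii) fails. □

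We now ask when the size of the subsystems can be bounded in advance.

**Theorem 3.3.** *The following statements are equivalent.*

**(i)** *$Z$ has nontrivial type.*

**(ii)** *There are nonnegative numbers $\kappa_m\to0$ such that every lsc CCS-system with base-set $D$ satisfies*

$$\gamma\le\frac{\beta_m}{1-\kappa_m\beta_m}\quad\text{whenever }m\ge2,\ \beta_m<\infty\text{ and }\kappa_m\beta_m<1.$$

**(iii)** *For each $b\ge1$ there is $m$ such that every lsc CCS-system with base-set $D$ and $\gamma_m\le b$ is linearly regular.*

**(iv)** *There is $m$ such that every finite CCS-system with base-set $D$ and $\gamma_m\le9$ satisfies the SECQ.*

*Proof.* (i)⇒(ii). By (F3) we may take $r_k$ as in (F4). Put $\kappa_m=4r_{m-1}$. Let $b>\beta_m$ satisfy $\kappa_mb<1$, let $x\notin C$, and define $K_x$ by (3.4). Any $m-1$ or fewer of the sets $C_i\cap K_x$ have a common point. They all lie in a translate of the ball of $Z$ of radius $R=2b\varphi(x)$.

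For finite $J$, (F4) gives a point $y$ within $Rr_{m-1}$ of each $C_j\cap K_x$, $j\in J$. Hence

$$\inf_{K_x}\varphi_J\le\varphi_J(y)+d_{K_x}(y)\le2Rr_{m-1}=\kappa_mb\,\varphi(x).$$

Since $Z$ has nontrivial type, it contains no $\ell_1$-sequence, and neither does $K_x$. Proposition 3.1 gives $\inf_{K_x}\varphi\le\kappa_mb\,\varphi(x)$. Apply Lemma 2.1 with $\kappa_mb<q<1$, and let $q\downarrow\kappa_mb$ and then $b\downarrow\beta_m$.

The implication (ii)⇒(iii) follows from (2.2), and (iii)⇒(iv) follows from Theorem 1.1.

(iv)⇒(i). Suppose that (i) fails. Fix $m$ and put $N=\binom{2m}m$. By (F3) and density, $\operatorname{span}(D-D)$ contains vectors $z_0,\dots,z_N$ satisfying (3.2) with $\rho=1$ and $\lambda=2$. They lie in $\operatorname{span}(P-P)$ for some polytope $P\subseteq D$. Translate $D$ so that $0$ is in the relative interior of $P$. For small $\rho>0$, the vectors $e_n=\rho z_n$ belong to $D$. Lemma 3.1 with $|T|=2m$ now gives a finite system with $\gamma_m\le9$ and without the strong CHIP. Thus (iv) fails. □

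## 4 Base-sets and the SECQ

In this section we write $E=\sum_{i\in I}\operatorname{epi}\sigma_{C_i}$. This is a convex cone contained in $\operatorname{epi}\sigma_C$, and it is always $w^*$-dense there [13, Proposition 2.1]. We first determine when linear regularity makes it norm dense. For $D=X$, this is a counterpart of Haydon's theorem [9] on the norm closed convex hull of the extreme points of a $w^*$-compact convex set.

**Theorem 4.1.** *The following statements are equivalent.*

**(i)** *$D$ contains no $\ell_1$-sequence.*

**(ii)** *For every boundedly linearly regular lsc CCS-system with base-set $D$, the norm closure of $E$ is $\operatorname{epi}\sigma_C$.*

**(iii)** *The same holds for every linearly regular lsc CCS-system with base-set $D$.*

*Proof.* (i)⇒(ii). A translation by $x$ acts on the epigraphs by the isomorphism $(y^*,\alpha)\mapsto(y^*,\alpha+\langle y^*,x\rangle)$. So we may assume that $0\in C$, and then all the support functions are nonnegative. Let $(y^*,\alpha)\in\operatorname{epi}\sigma_C$. By homogeneity we may assume that $\|y^*\|\le1$. Fix $r>0$ and $\varepsilon\in(0,1)$, and put

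$$K=\{y\in D:\ \|y\|\le r+1,\ \langle y^*,y\rangle\ge\alpha+\varepsilon\}.$$

On $K$ we have $d_C\ge\varepsilon$, so $\varphi$ is bounded away from zero on $K$. By Proposition 3.1, there are $\eta\in(0,\varepsilon)$ and a finite set $J$, containing the index of $D$, such that $\varphi_J\ge2\eta$ on $K$. This is vacuously true if $K$ is empty.

Let $y\in r\mathbf B$. If $\varphi_J(y)<\eta$, choose $y'\in D$ with $\|y-y'\|<\eta$. Then $\|y'\|\le r+1$ and $y'\notin K$, so $\langle y^*,y\rangle<\alpha+2\varepsilon$. If $\varphi_J(y)\ge\eta$, then $\langle y^*,y\rangle\le r\le(r/\eta)\varphi_J(y)$. In both cases,

$$\langle y^*,y\rangle-\frac r\eta\sum_{j\in J}d_{C_j}(y)\le\alpha+2\varepsilon.$$

Thus the sum of $(r/\eta)\sum_{j\in J}d_{C_j}$ and the indicator function of $r\mathbf B$ has conjugate at most $\alpha+2\varepsilon$ at $y^*$. The distance functions are continuous, so this conjugate is the exact infimal convolution of the conjugates [19, Theorem 2.8.7]. The conjugate of $(r/\eta)d_{C_j}$ dominates $\sigma_{C_j}$. Hence we can write

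$$y^*=w^*+\sum_{j\in J}y_j^*,\qquad r\|w^*\|+\sum_{j\in J}\sigma_{C_j}(y_j^*)\le\alpha+2\varepsilon.$$

It follows that $(y^*-w^*,\alpha+2\varepsilon)\in E$ and $\|w^*\|\le(\alpha+2)/r$. Letting $r\to\infty$ and $\varepsilon\to0$ proves (ii).

The implication (ii)⇒(iii) is trivial.

(iii)⇒(i). Suppose that $0\in D$ and that $D$ contains an $\ell_1$-sequence. Use (3.2) and (3.3) with $T$ the Cantor set, and put

$$C_t=\{x\in K:\ p_t(x)+x_0-\tfrac12\le0\}.$$

By Lemma 2.3 with $v=0$ and $J=T$, this system is lsc and linearly regular. Integration with respect to $\nu$ gives $x_0\le\frac12$ on $C$, so $(e^*,\frac12)\in\operatorname{epi}\sigma_C$.

Let $(y^*,\alpha)\in E$. Then $\langle y^*,\cdot\rangle\le\alpha$ on $C_J$ for some finite $J\subseteq T$. Choose $n$ with $f_n=-1$ on $J$. The point $y=\frac34e_0+\frac14e_n$ belongs to $C_J$, and so

$$\tfrac14=\langle e^*,y\rangle-\tfrac12\le\rho\|e^*-y^*\|+|\alpha-\tfrac12|.$$

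Therefore $(e^*,\frac12)$ is not in the norm closure of $E$. □

The next theorem shows that no weaker condition on the base-set can replace finite dimensionality in Theorem 1.1. It completes the proof of Theorem 1.2.

**Theorem 4.2.** *The following statements are equivalent.*

**(i)** *$\dim Z<\infty$.*

**(ii)** *Every linearly regular lsc CCS-system with base-set $D$ satisfies the SECQ.*

**(iii)** *Every linearly regular lsc CCS-system with base-set $D$ and $\sup_m\gamma_m<\infty$ has the strong CHIP.*

*Proof.* Theorem 1.1 gives (i)⇒(ii), and (ii)⇒(iii) is clear. Suppose that (i) fails. Assume first that $0\in D$, and choose linearly independent vectors $w_1,w_2,\ldots\in D\cap\mathbf B$. Let $Z_0$ be their linear hull, and put $c=\sum_k3^{-k}w_k$. For $z\in Z_0$ and small $|s|$, the point $c+sz$ is a combination of the $w_k$ with nonnegative coefficients of sum at most $1$. So it lies in $D$. Replace $D$ by $D-c$ and put $K=D\cap\mathbf B$. Then

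$$sz\in K\quad\text{for each }z\in Z_0\text{ and all sufficiently small }|s|. \tag{4.1}$$

Choose inductively $z_k\in Z_0$ and $z_k^*\in X^*$ $(k\ge0)$ with $\langle z_k^*,z_k\rangle=1$ and $\langle z_k^*,z_l\rangle=0$ for $k\ne l$. After rescaling, $-z_0\in K$ and $\|z_k^*\|\le1/k$ for $k\ge1$. On the compact space $T=\{1,2,\dots,\infty\}$, put

$$F_k=z_0^*+z_k^*,\qquad F_\infty=z_0^*,\qquad C_t=\{x\in K:F_t(x)\le0\}.$$

We have $F_t(-z_0)=-1$ for all $t$. By Lemma 2.3, the system is lsc and linearly regular, and $\sup_m\gamma_m<\infty$.

The functional $y^*=\sum_{k\ge1}2^{-k}F_k$ belongs to $N_C(0)$, and $\langle y^*,z_k\rangle=2^{-k}$ for each $k\ge1$. By (4.1), each element of $N_D(0)$ or of $N_{C_t}(0)$ vanishes at $z_k$ for all but at most one $k\ge1$. Hence $y^*$ is not a finite sum of such elements, and (iii) fails. □

## 5 Regularity constants in Hilbert spaces

In this section $X$ is a real Hilbert space, identified with its dual. We use the conventions $\infty^{-2}=0$, and $\frac n{n-1}=\frac{n-1}n=1$ for $n=\infty$. Infinite cardinalities and dimensions are all denoted by $\infty$.

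For a set $S$, let $\operatorname{co}_kS$ be the set of convex combinations of at most $k$ of its points, and let $\operatorname{co}_\infty S$ be its convex hull. The following lemma is a form of the approximate Carathéodory theorem (cf. [1, 17]).

**Lemma 5.1.** *Let $\emptyset\ne S\subseteq\mathbf B$ and $\tau_k=\inf\{\|w\|:w\in\operatorname{co}_kS\}$. Then $\frac k{k-1}(1-\tau_k^2)$ is nonincreasing for $2\le k\le\infty$.*

*Proof.* Let $3\le k<\infty$ and $u_1,\dots,u_k\in S$. Let $p=\sum_j\lambda_ju_j$ be the point of least norm in their convex hull. We claim that

$$\tau_{k-1}^2\le\|p\|^2+\frac{1-\|p\|^2}{(k-1)^2}. \tag{5.1}$$

This is clear if some $\lambda_j$ is zero. Otherwise $\langle u_j-p,p\rangle=0$ for all $j$, and hence $\|u_j-p\|^2\le1-\|p\|^2$. We may assume that $\lambda_k\le1/k$. The point $p-\frac{\lambda_k}{1-\lambda_k}(u_k-p)$ lies in $\operatorname{co}_{k-1}S$, and computing its norm gives (5.1).

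Inequality (5.1) is equivalent to $\frac k{k-1}(1-\|p\|^2)\le\frac{k-1}{k-2}(1-\tau_{k-1}^2)$. Take the supremum over $u_1,\dots,u_k$. Finally, $\tau_k\to\tau_\infty$. □

**Theorem 5.1.** *Let $\{C_i:i\in I\}$ be a CCS-system in a Hilbert space $X$. Let $m\ge2$ be an integer, and let $n\le\infty$ satisfy $n\ge m$ and $n\ge\min\{|I|,\dim X\}$. Then*

$$\frac n{n-1}\big(1-\gamma^{-2}\big)\le\frac m{m-1}\big(1-\beta_m^{-2}\big)\le\frac m{m-1}\big(1-\gamma_m^{-2}\big). \tag{5.2}$$

*Proof.* Only the first inequality needs proof, and we may assume that $\beta_m<\infty$. We bound the rate of descent of $\varphi$ from below, as in the slope criteria for error bounds [2]. Put

$$\theta_\varepsilon=1-\frac{n-1}n\cdot\frac m{m-1}\Big(1-\frac{(1-\varepsilon)^2}{\beta_m^2}\Big).$$

We must show that $\gamma^{-2}\ge\theta_0$, so we may assume that $\theta_0>0$. Note that $\theta_0\le1$. Let $0<\delta<\sqrt{\theta_0}$, and choose $\varepsilon\in(0,1)$ with $\delta^2<\theta_\varepsilon$. Fix $x\notin C$, write $s=\varphi(x)$, and put

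$$S_i=\{u\in\mathbf B:\langle u,x\rangle-\sigma_{C_i}(u)\ge(1-\varepsilon)s\},\qquad S=\bigcup_{i\in I}S_i.$$

Each $S_i$ is convex, and $S\ne\emptyset$ by (2.1). If $w$ lies in the convex hull of $\bigcup_{j\in J}S_j$, then $\langle w,x-z\rangle\ge(1-\varepsilon)s$ for all $z\in C_J$. Therefore

$$\|w\|\,d_{C_J}(x)\ge(1-\varepsilon)s.$$

Taking $|J|\le m$ gives $\tau_m\ge(1-\varepsilon)/\beta_m$. Taking $J=I$ gives $0\notin\operatorname{co}_\infty S$.

Next, $\tau_\infty=\tau_n$. This is trivial if $n=\infty$, and it follows from the convexity of the $S_i$ if $|I|\le n$. Suppose that $\dim X\le n<\infty$, and let $p\ne0$ be the point of least norm in the convex hull of a finite subset of $S$. Then $p$ is a convex combination of points of $S$ lying in the hyperplane $\{u:\langle u,p\rangle=\|p\|^2\}$. By Carathéodory's theorem, $p\in\operatorname{co}_nS$, as required.

Lemma 5.1 now gives $\tau_\infty^2\ge\theta_\varepsilon>\delta^2$. Normalizing the point of least norm in the closed convex hull of $S$, we obtain a unit vector $v$ with $\langle u,v\rangle\ge\delta$ for all $u\in S$. Let $t=\varepsilon s/(1+\delta)$ and $y=x-tv$. For $i\in I$ and $u\in\mathbf B$,

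$$\langle u,y\rangle-\sigma_{C_i}(u)\le\begin{cases}s-t\delta&\text{if }u\in S_i,\\(1-\varepsilon)s+t=s-t\delta&\text{if }u\notin S_i.\end{cases}$$

By (2.1), $\varphi(y)\le s-t\delta$. Lemma 2.1, with $b=\varepsilon/(1+\delta)$ and $q=1-b\delta$, gives $\gamma\le1/\delta$. Let $\delta\uparrow\sqrt{\theta_0}$. □

The case $n=\infty$ contains (1.3). The next lemma provides the extremal systems.

**Lemma 5.2.** *Let $k\ge2$ be an integer, $\dim X\ge k$ and $0\le a\le\frac k{k-1}$. There is a CCS-system of $k$ closed balls of radius $1$ such that*

$$\gamma(J)^{-2}=1-a\,\frac{l-1}l\quad\text{whenever }|J|=l. \tag{5.3}$$

*If $a<\frac k{k-1}$, the balls have a common interior point. If $a=\frac k{k-1}$, the system does not have the strong CHIP.*

*Proof.* The $k\times k$ matrix with diagonal entries $1$ and other entries $1-a$ has the nonnegative eigenvalues $a$ and $k-(k-1)a$. So it is the Gram matrix of unit vectors $u_1,\dots,u_k$. Let $C_j=\mathbf B-u_j$. Given $J$ with $|J|=l$, let $w=\frac1l\sum_{j\in J}u_j$, and let $\theta$ be the right-hand side of (5.3). Then $\|w\|^2=\langle u_j,w\rangle=\theta$ for $j\in J$.

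If $\theta=0$, then $l=k$ and $a=\frac k{k-1}$. Averaging the inequalities $\|x+u_j\|^2\le1$ gives $C=\{0\}$. The $u_j$ are linearly dependent, so some unit vector $e$ is orthogonal to them all. Since $\varphi(se)=\sqrt{1+s^2}-1$, Lemma 2.2 shows that $\gamma=\infty$ and that the strong CHIP fails.

Suppose that $\theta>0$. Since $\|u_j-w\|^2=1-\theta$, the point $-w$ is interior to $C_j$ for each $j\in J$. Let $x\notin C_J$, and let $z$ be its projection onto $C_J$. By the Karush–Kuhn–Tucker theorem, $x-z=\sum_j\alpha_jv_j$ with $\alpha_j\ge0$ and $v_j=z+u_j$, where the sum runs over those $j\in J$ for which $\|v_j\|=1$. Since $v_i-v_j=u_i-u_j$, we have $\langle v_i,v_j\rangle=1-a$ for distinct indices in the sum. With $A=\sum_j\alpha_j$, it follows that

$$\|x-z\|^2=(1-a)A^2+a\sum_j\alpha_j^2\ge\theta A^2.$$

Also $\langle v_j,x-z\rangle\le d_{C_j}(x)$, so $\|x-z\|^2\le A\varphi_J(x)$. Together these give $\gamma(J)\le\theta^{-1/2}$.

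Conversely, $w\in N_{C_J}(0)$, so $d_{C_J}(sw)=s\sqrt\theta$ for $s>0$. On the other hand,

$$\varphi_J(sw)=\sqrt{1+2s\theta+s^2\theta}-1=s\theta+o(s).$$

Hence $\gamma(J)\ge\theta^{-1/2}$. □

Taking $k=n$ gives equality throughout (5.2) for finite $n$. Letting $k\to\infty$ with $a\in[0,1]$ fixed shows that (5.2) cannot be improved for $n=\infty$ either.

**Corollary 5.1.** *Let $\{C_i:i\in I\}$ be a CCS-system in a Hilbert space $X$.*

**(i)** *For each $m\ge2$, we have $0\le\beta_m^{-2}-\gamma^{-2}\le1/m$. The system is linearly regular if and only if $\beta_m<\sqrt m$ for some $m\ge2$.*

**(ii)** *Suppose that the system is lsc, $2\le m<n<\infty$ and $n\ge\min\{|I|,\dim X\}$. If*

$$\beta_m^2<\frac{m(n-1)}{n-m},$$

*then the system is linearly regular and satisfies the SECQ.*

*In general, neither strict inequality can be replaced by a weak one, even with $\gamma_m$ in place of $\beta_m$.*

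*Proof.* The assertions follow from (2.2), (5.2) and Theorem 1.1. The coordinate hyperplanes of $\ell_2$ have $\gamma_m=\sqrt m$ for all $m$ and are not linearly regular. Lemma 5.2 with $k=n$ and $a=\frac n{n-1}$ gives $n$ balls in $\mathbb R^n$ with $\gamma_m^2=\frac{m(n-1)}{n-m}$ and without the strong CHIP. □

Finally, we show that Theorem 5.1 and monotonicity account for all relations between the constants $\gamma_m$.

**Theorem 5.2.** *Let $X$ be an infinite dimensional Hilbert space, and let $(g_m)_{m\ge2}$ be a sequence in $[1,\infty]$. Put $a_m=\frac m{m-1}(1-g_m^{-2})$. The following statements are equivalent.*

**(i)** *Some CCS-system in $X$ has $\gamma_m=g_m$ for all $m\ge2$.*

**(ii)** *Some finite or countable CCS-system of closed balls in $X$ has $\gamma_m=g_m$ for all $m\ge2$.*

**(iii)** *The sequence $(g_m)$ is nondecreasing and the sequence $(a_m)$ is nonincreasing.*

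*Proof.* The implication (ii)⇒(i) is trivial. Assume (i). Then $(g_m)$ is nondecreasing by definition. Applying Theorem 5.1 with $n=m+1$ to each subsystem with at most $m+1$ members gives $a_{m+1}\le a_m$. Thus (iii) holds.

Assume (iii). By *block $k$* we mean the system of Lemma 5.2 with parameters $k$ and $a_k$. If all $g_k$ are finite, take the blocks $2,3,\dots$ in this order. Otherwise, let $k_0$ be the first index with $g_{k_0}=\infty$, and take block $k_0$ followed by the blocks $2,\dots,k_0-1$.

In either case, the balls of each block after the first have a common interior point. Translations and dilations do not change the constants $\gamma(J)$. So we may place the blocks successively in such a way that every ball contains all the balls of the earlier blocks. Together they form a CCS-system.

Let $1\le|J|\le m$. Let $J'$ be the part of $J$ in the earliest block that $J$ meets, say block $k$, and put $l=|J'|$. Then $C_J=C_{J'}$ and $\varphi_J=\varphi_{J'}$, so $\gamma(J)=\gamma(J')$. If $l=1$, this equals $1$. Otherwise $2\le l\le\min\{k,m\}$, and (5.3) and (iii) give

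$$\gamma(J)^{-2}=1-a_k\frac{l-1}l\ge1-a_l\frac{l-1}l=g_l^{-2}\ge g_m^{-2}.$$

Hence $\gamma_m\le g_m$. Equality is attained by block $m$ if $g_m<\infty$, and by block $k_0$ otherwise. □

## References

[1] K. Adiprasito, I. Bárány, N. H. Mustafa and T. Terpai, *Theorems of Carathéodory, Helly, and Tverberg without dimension*, Discrete Comput. Geom., 64 (2020), pp. 233–258; arXiv:1806.08725.

[2] D. Azé and J.-N. Corvellec, *Characterizations of error bounds for lower semicontinuous functions on metric spaces*, ESAIM Control Optim. Calc. Var., 10 (2004), pp. 409–425.

[3] H. Bauschke and J. Borwein, *On projection algorithms for solving convex feasibility problems*, SIAM Rev., 38 (1996), pp. 367–426.

[4] H. Bauschke, J. Borwein and W. Li, *Strong conical hull intersection property, bounded linear regularity, Jameson's property (G), and error bounds in convex optimization*, Math. Program., 86 (1999), pp. 135–160.

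[5] J. Bourgain, D. H. Fremlin and M. Talagrand, *Pointwise compact sets of Baire-measurable functions*, Amer. J. Math., 100 (1978), pp. 845–886.

[6] J. Diestel, H. Jarchow and A. Tonge, *Absolutely Summing Operators*, Cambridge University Press, Cambridge, 1995.

[7] N. Dunford and J. T. Schwartz, *Linear Operators, Part I*, Interscience, New York, 1958.

[8] M. Ershov and A. Jaikin-Zapirain, *Property (T) for noncommutative universal lattices*, Invent. Math., 179 (2010), pp. 303–347.

[9] R. Haydon, *Some more characterizations of Banach spaces containing $\ell_1$*, Math. Proc. Cambridge Philos. Soc., 80 (1976), pp. 269–276.

[10] G. Ivanov, *On Banach spaces with the Helly approximation property*, arXiv:2603.22743, 2026.

[11] M. Kassabov, *Subspace arrangements and property T*, Groups Geom. Dyn., 5 (2011), pp. 445–477.

[12] S. Knabe, *Energy gaps and elementary excitations for certain VBS-quantum antiferromagnets*, J. Statist. Phys., 52 (1988), pp. 627–638.

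[13] C. Li, K. F. Ng and T. K. Pong, *The SECQ, linear regularity, and the strong CHIP for an infinite system of closed convex sets in normed linear spaces*, SIAM J. Optim., 18 (2007), pp. 643–665. Statement numbers refer to the preprint version.

[14] K. F. Ng and W. H. Yang, *Regularities and their relations to error bounds*, Math. Program., 99 (2004), pp. 521–538.

[15] S. M. Robinson, *An application of error bounds for convex programming in a linear space*, SIAM J. Control, 13 (1975), pp. 271–273.

[16] H. P. Rosenthal, *A characterization of Banach spaces containing $\ell^1$*, Proc. Nat. Acad. Sci. U.S.A., 71 (1974), pp. 2411–2413.

[17] R. Tinarrage, *Sharp approximate Carathéodory theorem and application to iterated Delaunay refinement*, arXiv:2606.25854, 2026.

[18] Z. Wei and Q. He, *Normal property, Jameson property, CHIP and linear regularity for an infinite system of convex sets in Banach spaces*, arXiv:1308.2520, 2013.

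[19] C. Zălinescu, *Convex Analysis in General Vector Spaces*, World Scientific, River Edge, NJ, 2002.
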